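# Faithful Subgraphs: When Vertex Sampling Preserves Information of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on random induced subgraphs reduces the cost of graph learning, but the available guarantees deteriorate with the propagation order. We determine when a sample preserves a graph at all scales at once. The answer is governed by two smoothed leverage scores, one for vertices and one for edges. When they are small, the inverse Laplacian of the sample equals a principal submatrix of the original inverse Laplacian minus an explicit diagonal, within a factor $1\pm\varepsilon$ in the semidefinite order. For every connected unweighted graph, the condition is also necessary, up to logarithmic factors and the power of $\varepsilon$. Together with its signless version, it implies that the feature Gram matrices of all orders are preserved simultaneously, with no assumption on the spectral gap or the ratio of degrees. On every vertex-transitive graph of degree $d$, a sampling ratio of order $\varepsilon^{-1}\sqrt{\log m/d}$ suffices, where $m$ is the sample size. For fixed $\varepsilon$, this threshold is sharp up to a constant.

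## 1 Introduction

Much of the cost of learning on graphs goes into repeated propagation. The simplest remedy is to keep a random fraction $\rho$ of the vertices. SMaRS-GNN (Anonymous, 2027) trains in this way: it recomputes degrees on the induced subgraph, propagates features for $k$ steps, and pools a leading singular vector. Its error bound for the underlying Gram matrices grows at least like $k\sqrt{\log m/(\rho d)}$, where $m$ is the sample size and $d$ is the minimum degree. The bound is uninformative once $k$ exceeds $\sqrt{\rho d}$.

High orders are the ones that detect bottlenecks and large-scale geometry. Three difficulties stand in the way of a guarantee for them.

1. A normalized Laplacian eigenvalue $\lambda$ becomes visible at order $1/\lambda$, and $\lambda$ can be far below any additive sampling error. Relative accuracy is needed.
2. The sample has a different vertex set. Its low-energy functions can adapt to the missing vertices, so concentration for fixed test functions is not enough.
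3. Degrees do not decide the question. Two cliques sharing one vertex separate with probability $1-\rho$. Two $d$-cliques joined by a perfect matching typically separate when $\rho\ll d^{-1/2}$, even if all sampled degrees are large.

We therefore ask, for a given graph, how many vertices can be discarded before its behavior changes at some scale. The paper makes three contributions.

- We identify the inverse Laplacian of the sample, and all of its damped versions, to relative accuracy. In particular, the effective resistances between all sampled pairs satisfy
$$
\rho^2R_{G[S]}(u,v)=(1\pm\varepsilon)\Big[R_G(u,v)-(1-\rho)\Big(\frac1{d_u}+\frac1{d_v}\Big)\Big].\tag{1}
$$
The sufficient condition has a converse for each individual graph.
- We bound the errors in propagated features and Gram matrices uniformly over all orders.
- We find the worst-case threshold for vertex-transitive graphs. For arbitrary graphs we give an independent sampling design whose size is optimal in the worst case, up to a logarithmic factor at fixed accuracy.

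**Relation to prior work.** Our model is the theorem of Spielman & Srivastava (2011), in which effective resistances govern *edge* sampling. For vertex sampling, Censor-Hillel et al. (2017) showed that a $k$-connected graph on $N$ vertices retains connectivity $\Omega(k\rho^2)$ once $\rho\gtrsim\sqrt{\log N/k}$. The square-root threshold and the obstruction given by matched cliques come from that line of work. Christoph et al. (2026) show that a nearly regular $\lambda$-expander yields an $\Omega(\rho\lambda)$-expander when $\rho^2\lambda d\gg\log N$, and they study vertex-transitive graphs when $\rho^2d\gg\log N$. Spectral bounds for random induced subgraphs appear in Bahmani et al. (2016), Chen et al. (2022) and Ferber et al. (2024). These results bound connectivity, expansion or resistance from one side. Eigenvalue sampling (Bhattacharjee et al., 2024) and GNN transferability (Ruiz et al., 2020; Levie et al., 2021) work with additive errors. To our knowledge, formula (1), its converse, and the guarantee for all orders are new.

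Several ideas in the proofs are borrowed. Smoothing before comparing energies is standard on manifolds (Burago et al., 2014; Calder & García Trillos, 2022), and Barak et al. (2011) use graph powers in a related way. Comparing operators through an identification map follows Post (2012). The random splitting used for decoupling goes back to Bourgain & Tzafriri (1987).

## 2 Sampled Views and Their Scores

Let $G$ be an undirected graph on a set $V$ of $N$ vertices, with weights $w_{uv}\ge0$, no loops and no isolated vertices. Write $A$ for its adjacency matrix, $D=\operatorname{diag}(d_u)$, $P=D^{-1}A$ and $\mathcal L=D^{-1/2}AD^{-1/2}$. For unweighted graphs, $d$ is the minimum degree. Matrix norms are operator norms, $\dagger$ is the pseudoinverse, and $x=(1\pm\varepsilon)y$ means $|x-y|\le\varepsilon y$.

### 2.1 Multi-order propagation on a sampled view

Put each vertex $u$ in $S$ independently with probability $p_u\in(0,1]$. Set
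$$
m=\sum_up_u,\qquad \xi_u=\mathbf 1\{u\in S\}/p_u,\qquad U=\{u:p_u<1\}.
$$
The *view* $G_S$ is the induced subgraph with weights $\xi_u\xi_vw_{uv}$. Its matrices $A_S,D_S,\mathcal L_S$ use its own degrees. Define $J:\mathbb R^V\to\mathbb R^S$ by $(Jx)_u=\sqrt{\xi_u}\,x_u$. For a feature matrix $X$ fixed before sampling, let
$$
F_k=\mathcal L^kX,\qquad F_{k,S}=\mathcal L_S^kJX,\qquad Q_k=\frac{F_k^\top F_k}N,\qquad Q_{k,S}=\frac{F_{k,S}^\top F_{k,S}}N .
$$
Under *uniform sampling*, $p_u\equiv\rho$, the weights cancel in $\mathcal L_S$. These are then the Gram matrices of SMaRS-GNN, with $m=\rho N$.

**Definition 2.1.** The view is *$\varepsilon$-faithful* if it has no isolated vertices, each component of $G$ meets $S$ in a nonempty connected set, and
$$
b^\top(D_S-\theta A_S)^\dagger b=(1\pm\varepsilon)\;b^\top\Big[(D-\theta A)^\dagger-\operatorname{diag}\Big(\frac{1-p_u}{d_u}\Big)\Big]b\tag{2}
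$$
for all $\theta\in[0,1]$ and all $b$ supported on $S$. When $\theta=1$, the vector $b$ must sum to zero on each component.

The case $\theta=1$ contains (1). The cases $\theta<1$ concern the kernels of personalized PageRank and label propagation.

### 2.2 Smoothed leverage scores

For a sign $s\in\{+1,-1\}$, let $\mathcal E_s(f)=\sum_{\text{edges }uv}w_{uv}(f(u)-sf(v))^2$. Define
$$
r^s_{uv}=\sup_{\mathcal E_s(f)\le1}w_{uv}\big(Pf(u)-sPf(v)\big)^2,\qquad
\tau^s_u=\sup_{\mathcal E_s(f)\le1}\sum_vw_{uv}\big(Pf(u)-sPf(v)\big)^2 .
$$
Also let $t^s_u=\sum_vr^s_{uv}$ and $\sigma_u=\max_vw_{uv}/d_v$.

For $s=+1$, the edge score is $w_{uv}$ times the effective resistance between the neighbor distributions of $u$ and $v$. The vertex score measures how much energy a smoothed function can place at one vertex. The sign $s=-1$ accounts for nearly bipartite structure. Appendix A proves
$$
r^s_{uv}\le\tau^s_u\le t^s_u,\qquad \sum_ut^s_u\le2\sum_u\sigma_u .\tag{3}
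$$
For unweighted graphs $\sigma_u\le1/d$, so the total is at most $2N/d$. Without smoothing it would be of order $N$.

### 2.3 Computational considerations

The theorems need only upper bounds on the scores. For the families in Section 4, these bounds come from structure and require no preprocessing. At the vertex-transitive threshold, a view has $O(N\varepsilon^{-2}\log m)$ edges in expectation at fixed confidence. One such view serves every propagation order.

## 3 Theoretical Results

Fix $\varepsilon,\delta\in(0,1)$ and $\ell\ge\max\{1,\log(em/\delta)\}$. Put $\alpha=c\varepsilon^2/\ell$, where $c>0$ is a sufficiently small absolute constant. The sampling condition for the sign $s$ is
$$
\max\{\sigma_u,\tau^s_u\}\le\alpha p_u\quad(u\in U),\qquad
\min\{\tau^s_u,\ \ell\,r^s_{uv}\}\le\alpha p_up_v\quad(u,v\in U\text{ adjacent}).\tag{4}
$$
All proofs are in Appendix B.

### 3.1 A graph characteristic adapted to vertex sampling

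Write $\lambda_j$ for the $j$th smallest eigenvalue, with $\lambda_j=\infty$ beyond the dimension.

**Theorem 3.1 (Faithful sampling).** *If (4) holds for $s=+1$, then with probability at least $1-\delta$ the view is $\varepsilon$-faithful. On the same event, for all $j$,*
$$
\min\{\lambda_j(I-\mathcal L_S),\tfrac14\}=(1\pm\varepsilon)\min\{\lambda_j(I-\mathcal L),\tfrac14\}.
$$

For uniform sampling of an unweighted graph, one number summarizes the condition. Let $\tau=\max_u\tau_u^+$, $r=\max_{uv}r^+_{uv}$, and
$$
\chi(G,\rho)=\frac1{\rho d}+\frac\tau\rho+\frac r{\rho^2}.
$$

**Theorem 3.2 (Characterization).** *Let $G$ be connected and unweighted, with $N\ge3$. Sample uniformly with $\rho\le1/2$, and let $\varepsilon\le1/32$.*

*(a) If $\chi(G,\rho)\le c\varepsilon^2/\ell^2$, the view is $\varepsilon$-faithful with probability at least $1-\delta$.*

*(b) If the view is $\varepsilon$-faithful with probability at least $1-\varepsilon\rho^4$, then $\chi(G,\rho)\le96\varepsilon$.*

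**Remark.** There are thus only three obstructions: a small degree, an influential vertex, and an influential edge. Formula (1) also shows that resistance has two parts with different scalings. The degree part $1/d_u+1/d_v$ grows by $\rho^{-1}$, and the remainder grows by $\rho^{-2}$. The degree part is the one that von Luxburg et al. (2010) found to dominate in large geometric graphs.

### 3.2 From scores to all orders and predicted labels

**Theorem 3.3 (All orders at once).** *Suppose (4) holds for both signs, $\alpha p_u\ge1/N$ on $U$, and every row of $X$ has norm at most one. With probability at least $1-\delta$,*
$$
\sup_{k\ge1}\frac{\|F_{k,S}-JF_k\|}{\sqrt N}\le\varepsilon,\qquad\sup_{k\ge1}\|Q_{k,S}-Q_k\|\le\varepsilon .
$$
*Under uniform sampling, (4) already implies the hypothesis $\alpha p_u\ge1/N$ on $U$.*

**Remark (Connection to singular pooling).** On this event, $\|W_A^\top(Q_{k,S}-Q_k)W_A\|\le B^2\varepsilon$ for every order and every weight matrix with $\|W_A\|\le B$. This is the only probabilistic input to the label stability theorem of Anonymous (2027, Theorem 3.2). Under its gap, orientation and margin conditions, that theorem therefore holds with Gram error $B^2\varepsilon$ for any number of actors of any orders.

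**Remark (Fixed sample size).** If $m=\rho N$ is an integer, it is a mode of $|S|$, and Chebyshev's inequality gives $\mathbb P\{|S|=m\}\ge1/(7\sqrt m)$. By conditioning, Theorems 3.1 and 3.3 hold for a uniform $m$-subset after decreasing $c$.

### 3.3 Thresholds for transitive and arbitrary graphs

**Theorem 3.4 (Vertex-transitive graphs).** *Let $G$ be unweighted and vertex-transitive of degree $d$. The conclusions of Theorems 3.1 and 3.3 hold under uniform sampling whenever*
$$
\rho^2d\ge 2\ell/(c\varepsilon^2).
$$
*If $G$ is also edge-transitive, $\rho d\ge2\ell/(c\varepsilon^2)$ suffices.*

*Conversely, there is a sequence of connected vertex-transitive graphs, with scalar features in $[-1,1]$, for which $\rho^2d\sim\frac16\log m$ and $\rho d/\log m\to\infty$, and yet with probability tending to one the view is disconnected and $\sup_k|Q_{k,S}-Q_k|\ge\frac12-o(1)$.*

On this last sequence, the bound of Anonymous (2027) tends to zero at every fixed order. Preserving all orders therefore has a higher threshold than preserving any fixed number of them.

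**Theorem 3.5 (Arbitrary graphs).** *Let $G$ be unweighted with minimum degree $d$. Take $\ell=\log(eN/\delta)$ and*
$$
p_u=\min\Big\{1,\ \frac{1+d\,t_u^++d\,t_u^-}{\sqrt{\alpha d}}\Big\}.
$$
*Then $m=O(\varepsilon^{-1}N\sqrt{\ell/d})$, and the conclusions of Theorems 3.1 and 3.3 hold.*

*Conversely, for each $d\ge13$ there is a $d$-regular graph on which every independent design with $m\le N/(2000\sqrt d)$ violates the conclusion of Theorem 3.1 for $\varepsilon=1/2$, with probability at least $4/5$.*

## 4 Examples

Table 1 applies Theorem 3.1 to four unweighted families. The last three can have arbitrarily small spectral gaps.

| Family | Bound on $\tau$ | Bound on $r$ | Sufficient $\rho$, up to a constant |
|---|---|---|---|
| Spectral gap $\lambda$ | $4/(\lambda d)$ | $4/(\lambda d^2)$ | $\ell/(\varepsilon^2\lambda d)$ |
| Locally expanding | $2\kappa/(\mu d)$ | $2/(\mu d^2)$ | $\kappa\ell/(\varepsilon^2\mu d)$ |
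| Vertex- and edge-transitive | $2/d$ | $2/d^2$ | $\ell/(\varepsilon^2d)$ |
| Vertex-transitive | $2/d$ | $2/d$ | $\varepsilon^{-1}\sqrt{\ell/d}$ |

Table 1: Sampling ratios that guarantee a faithful view.

For the first row, let $\mathcal E_+(f)\le1$. Subtract a constant so that $x=D^{1/2}f$ has $\|x\|^2\le1/\lambda$. Then $d_uPf(u)^2=(\mathcal Lx)_u^2\le1/(\lambda d)$ and $\sum_vPf(v)^2\le1/(\lambda d)$, which give both bounds.

*Locally expanding* means that degrees lie in $[d,\kappa d]$, and that for each edge the neighborhoods of its endpoints lie in a common subgraph with combinatorial Laplacian gap at least $\mu d$, where $\mu\le1$. Since $\|P(u,\cdot)-P(v,\cdot)\|^2\le2/d$, the Poincaré inequality of that subgraph gives $r\le2/(\mu d^2)$. Summing over neighbors bounds $\tau$. The last two rows are proved in Appendix B.6.

## 5 Discussion

After one step of smoothing, leverage scores govern vertex sampling much as effective resistances govern edge sampling. When the scores are small, the errors caused by recomputing degrees do not accumulate with the order.

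The results have limits. Theorem 3.2 leaves a gap between $\varepsilon^2/\ell^2$ and $\varepsilon$. Its converse concerns faithfulness, and the weaker Gram guarantee may hold for particular features when $\chi$ is large. The Gram error is additive, so singular pooling still needs a gap in the hidden Gram matrix. Graphs with $\rho d=O(1)$ are not covered, and part (b) shows that their views cannot be faithful to high accuracy with high probability. We report no experiments. Error bounds for propagated features at every individual vertex remain open.

## A Additional Details on the Scores

Fix a sign $s$, drop it from the notation, and put $\Delta=I-s\mathcal L$. Define
$$
a_{uv}=\sqrt{w_{uv}}\,(\Delta^\dagger)^{1/2}\mathcal L\Big(\frac{e_u}{\sqrt{d_u}}-s\frac{e_v}{\sqrt{d_v}}\Big),\qquad \Gamma_{uv}=\Gamma_{vu}=a_{uv}a_{uv}^\top .
$$
For $x=D^{1/2}f$ we have $x^\top\Delta x=\mathcal E_s(f)$ and
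$$
\langle a_{uv},\Delta^{1/2}x\rangle=\sqrt{w_{uv}}\,\big(Pf(u)-sPf(v)\big).\tag{5}
$$
This is immediate for $x\perp\ker\Delta$, and both sides vanish for $x\in\ker\Delta$.

For $z\in[0,\infty)^V$, let $B_u(z)=\sum_vz_v\Gamma_{uv}$ and $B_u=B_u(\mathbf 1)$. By (5),
$$
r_{uv}=\|a_{uv}\|^2,\qquad\tau_u=\|B_u\|,\qquad t_u=\operatorname{tr}B_u .
$$
Moreover,
$$
\sum_{\text{edges}}\Gamma_{uv}=(\Delta^\dagger)^{1/2}\mathcal L\Delta\mathcal L(\Delta^\dagger)^{1/2}\preceq\mathcal L^2\preceq I,\qquad
\|\mathcal Le_u\|^2=\sum_v\frac{w_{uv}^2}{d_ud_v}\le\sigma_u .
$$
Taking traces proves (3).

Since $P_{vu}\le\sigma_u$, we have $\sum_u\sigma_u\ge1$. This gives the last sentence of Theorem 3.3. Under (4), $\sigma_u\le p_u$ for every $u\in V$, so $m\ge1$ and $\sum_ut_u\le2m$.

## B Full Sampling Results and Proofs

### B.1 Setting and a concentration bound

Put $\eta_u=\xi_u-1$, $H=\operatorname{diag}(\eta_u)$ and $\Xi=I+H=J^\top J$. Let
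$$
\gamma=\sqrt{\alpha\ell}=\sqrt c\,\varepsilon,\qquad q=e^{-6\ell}\le\delta/m^2 .
$$
The letter $C$ and the symbol $O(\cdot)$ denote absolute constants independent of $c$.

For a random variable $Y\ge0$, write $Y\prec\gamma$ if $\mathbb E(Y-C\gamma)_+\le C\gamma\delta$. Markov's inequality then gives $Y\le C'\gamma$ with probability at least $1-\delta/100$.

We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1). Let $\mathsf S$ be a sum of independent centered matrices, each of norm at most $L$. Let $V_1\succeq\mathbb E\mathsf{SS}^\top$, $V_2\succeq\mathbb E\mathsf S^\top\mathsf S$ and $v=\max_i\|V_i\|$. Then for $t\ge\sqrt v+L/3$,
$$
\mathbb P\{\|\mathsf S\|\ge t\}\le4\,\frac{\operatorname{tr}V_1+\operatorname{tr}V_2}{v}\exp\Big(\frac{-t^2/2}{v+Lt/3}\Big).
$$

**Lemma B.1.** *Let $0<\beta\le1/\ell$ and $\nu=\sqrt{\beta\ell}$. Suppose fixed matrices $Y_u$, indexed by a subset of $U$, satisfy*
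$$
\|Y_u\|\le\beta p_u,\quad\Big\|\sum\frac{Y_uY_u^\top}{p_u}\Big\|\le\beta,\quad\Big\|\sum\frac{Y_u^\top Y_u}{p_u}\Big\|\le\beta,\quad\sum\frac{\|Y_u\|_F^2}{p_u}\le\beta n .
$$
*Then $\mathbb E\big(\|\sum\eta_uY_u\|-6\nu\big)_+\le8(n+1)\nu q$.*

*If $Y_u\succeq0$, $\|Y_u\|\le\beta'p_u$ and $\|\sum Y_u\|\le\Lambda$ with $\Lambda\ge1$, the four hypotheses hold with $\beta=\Lambda\beta'$ and $n=\sum\operatorname{tr}Y_u$.*

*Proof.* We have $|\eta_u|\le1/p_u$ and $\mathbb E\eta_u^2\le1/p_u$. Take $L=\beta$, and let $V_1,V_2$ be the two displayed matrix sums, with the top eigenvalue of $V_1$ raised to $\beta$. For $y\ge6$, since $\nu\le1$,
$$
\mathbb P\Big\{\Big\|\sum\eta_uY_u\Big\|\ge y\nu\Big\}\le4(2n+1)\exp\Big(\frac{-\ell y^2}{2+2y/3}\Big)\le4(2n+1)e^{-\ell y}.
$$
Integrate over $y$. The last assertion follows from $Y_u^2/p_u\preceq\beta'Y_u$. □

### B.2 The random estimates

Let $T=\operatorname{diag}((P\xi)_v)_{v\in S}$. Let $Z$ be a fixed matrix with $N$ rows such that $\|Z\|\le1$ and $\|Z^\top e_u\|^2\le\alpha p_u$ on $U$. The choice $Z=0$ is allowed. Define
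$$
\Omega_u(z)=\sum_v\sqrt{z_vw_{uv}/d_v}\;e_va_{vu}^\top .
$$

**Proposition B.2.** *Under (4) for the sign $s$, with probability at least $1-\delta/2$, each of the following has norm at most $C\gamma$:*
$$
T-I,\quad\mathcal LH\mathcal L,\quad J\mathcal LH\mathcal LJ^\top,\quad J\mathcal LHZ,\quad Z^\top HZ,\quad\sum_{\text{edges}}(\xi_u\xi_v-1)\Gamma_{uv},\quad\sum_u\eta_u\Omega_u(\xi).
$$

*Proof.* We treat the linear sums first, then local bounds, and finally the sums whose coefficients depend on the sample.

*Linear sums.* We have $(P\xi)_v-1=\sum_{u\in U}\eta_uP_{vu}$ with $P_{vu}\le\alpha p_u$. Lemma B.1 gives
$$
\mathbb E\big(|(P\xi)_v-1|-6\gamma\big)_+\le16\gamma q.\tag{6}
$$
There are no loops, so $(P\xi)_v$ is independent of $\xi_v$. Multiplying (6) by $p_v$ and summing shows $\|T-I\|\prec\gamma$.

The semidefinite case of the lemma, applied to $\mathcal Le_ue_u^\top\mathcal L$ and to $B_u$, gives $\|\mathcal LH\mathcal L\|\prec\gamma$ and $\|\sum\eta_uB_u\|\prec\gamma$. Call $z\ge0$ *tame* if
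$$
\|\mathcal L\operatorname{diag}(z)\mathcal L\|\le2,\qquad\Big\|\sum_vz_vB_v\Big\|\le3 .
$$
For small $c$, the vector $\xi$ is tame with probability at least $1-\delta/50$. Decreasing coordinates preserves tameness.

*Local bounds.* For $u\in U$, let
$$
\zeta_u(z)=(Pz)_u+\frac{\|B_u(z)\|}{\alpha p_u},
$$
which is nondecreasing in $z$. Call a neighbor $v\in U$ *heavy* if $\tau_u\le\alpha p_up_v$, and *light* otherwise. Then
$$
0\preceq B_u(\xi)\preceq B_u+\sum_{v\text{ heavy}}\Gamma_{uv}/p_v+\sum_{v\text{ light}}\eta_v\Gamma_{uv}.
$$
The first two terms each have norm at most $\alpha p_u$. For light $v$, condition (4) shows that $\Gamma_{uv}/(\alpha p_u)$ has trace at most $p_v/\ell$, and these matrices sum to at most $I$. Apply Lemma B.1 to them with $\beta=1/\ell$ and $n=m$. Together with (6), this gives $\mathbb E(\zeta_u(\xi)-15)_+\le32mq$. Hence
$$
\mathbb E\big[(1+\zeta_u(\xi))\mathbf 1\{\zeta_u(\xi)>30\}\big]\le96mq.\tag{7}
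$$

*Three families.* Let $y_u(z)$ be the vector that stacks $\operatorname{diag}(z)^{1/2}\mathcal Le_u$ on $Z^\top e_u$. Let $Y_u(z)$ denote any one of
$$
y_u(z)y_u(z)^\top,\qquad B_u(z),\qquad\Omega_u(z).
$$
The definitions give
$$
\|y_u\|^2\le\sigma_u(Pz)_u+\alpha p_u,\qquad\Omega_u^\top\Omega_u\preceq\sigma_uB_u(z),\qquad\Omega_u\Omega_u^\top\preceq\|B_u(z)\|\operatorname{diag}_v(w_{uv}/d_v).
$$
In all three cases, therefore, $\|Y_u(z)\|\le\alpha p_u(1+\zeta_u(z))$.

Suppose $z$ is tame, and restrict to any set of $u\in U$ with $\zeta_u(z)\le30$. We claim that Lemma B.1 applies with $\beta=93\alpha$ and $n=m+\sum_vz_vt_v$.

- In the first family, the sum has norm at most $\|\mathcal L\operatorname{diag}(z)\mathcal L\|+\|Z\|^2\le3$ and trace at most $31\alpha m\le m$.
- In the second, $\sum_{u\in V}B_u(z)=\sum_vz_vB_v$ has norm at most $3$ and trace $\sum_vz_vt_v$.
- In the third, $\sum\Omega_u^\top\Omega_u/p_u\preceq\alpha\sum_vz_vB_v$. Also $\sum\Omega_u\Omega_u^\top/p_u\preceq30\alpha I$, because $\sum_uw_{uv}/d_v=1$.

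*Decoupled sums.* Fix $\mathcal I\subseteq V$. Put $z=\xi\mathbf 1_{V\setminus\mathcal I}$ and
$$
\mathsf S_{\mathcal I}=\sum_{u\in\mathcal I\cap U}\eta_uY_u(z).
$$
The coefficients $\eta_u$ in this sum are independent of $z$. Condition on $z$, and split the sum according to whether $\zeta_u(z)\le30$.

If $z$ is tame, the norm of the first part exceeds $60\gamma$ by at most $80(n+1)\gamma q$ in conditional expectation. Here $\mathbb En\le3m$. By (7), monotonicity and $\mathbb E|\eta_u|\le2$, the second part has expected norm at most $192\alpha m^2q$. Thus $\mathbf 1\{\xi\text{ tame}\}\|\mathsf S_{\mathcal I}\|\prec\gamma$, uniformly in $\mathcal I$. Averaging over a uniformly random $\mathcal I$ and using Jensen's inequality,
$$
\mathbf 1\{\xi\text{ tame}\}\;\mathbb E_{\mathcal I}\|\mathsf S_{\mathcal I}\|\prec\gamma.\tag{8}
$$

*Removing the decoupling.* In the second and third families, each term involves two distinct vertices and survives the splitting with probability $1/4$. So $\sum_u\eta_uY_u(\xi)=4\,\mathbb E_{\mathcal I}\mathsf S_{\mathcal I}$.

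In the first family, the blocks of $\sum_u\eta_uY_u(\xi)$ are $J\mathcal LH\mathcal LJ^\top$, $J\mathcal LHZ$ and $Z^\top HZ$, padded with zeros. Terms in the last two blocks survive with probabilities $1/4$ and $1/2$. In the first block the probability is $1/8$ off the diagonal and $1/4$ on it. That block equals $8\mathsf B-4\operatorname{diag}\mathsf B$, where $\mathsf B$ is the corresponding block of $\mathbb E_{\mathcal I}\mathsf S_{\mathcal I}$. Every block therefore has norm at most $12\,\mathbb E_{\mathcal I}\|\mathsf S_{\mathcal I}\|$.

Finally,
$$
\sum_{\text{edges}}(\xi_u\xi_v-1)\Gamma_{uv}=\frac12\sum_u\eta_u\big(B_u+B_u(\xi)\big).
$$
A union bound over the three linear estimates and the three instances of (8) finishes the proof. □

### B.3 A link between the graph and its view

Let $M$ and $M'$ be symmetric matrices of norm at most one, possibly of different sizes. Put $\Delta=I-M$ and $\Delta'=I-M'$. For a matrix $W$, write $\mathcal D=\Delta'W-W\Delta$. Call $W$ an *$\omega$-link from $M$ to $M'$* if, for all $x$,

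- (L1) $\|W^\top W-M^2\|\le\omega$ and $\|WW^\top-M'^2\|\le\omega$;
- (L2) $\|\mathcal Dx\|\le\omega\|\Delta^{1/2}x\|$;
- (L3) $|x^\top(W^\top\Delta'W-M\Delta M)x|\le\omega\,x^\top\Delta x$.

Property (L2) gives $\|M'W-WM\|\le\sqrt2\,\omega$. The matrix in (L3) is symmetric, so its bilinear form at $(x,x_1)$ is at most $\omega\|\Delta^{1/2}x\|\|\Delta^{1/2}x_1\|$ in absolute value.

**Proposition B.3.** *On the event of Proposition B.2, $W=T^{1/2}J\mathcal L$ is a $C\gamma$-link from $s\mathcal L$ to $s\mathcal L_S$. Moreover, $\|W-J\mathcal L\|\le C\gamma$ and $\|\mathcal L_SJZ-WZ\|\le C\gamma$.*

*Proof.* The degree of $v$ in $G_S$ is $\xi_vd_vT_{vv}>0$. Hence
$$
\mathcal L_S=T^{-1/2}J\mathcal LJ^\top T^{-1/2},\qquad\|\mathcal L_S-J\mathcal LJ^\top\|\le C\gamma .
$$
Both $\|J\mathcal L\|^2=\|\mathcal L\Xi\mathcal L\|$ and $\|JZ\|^2=\|Z^\top\Xi Z\|$ are at most $2$. Up to errors $O(\gamma)$ in norm, Proposition B.2 now gives $W\approx J\mathcal L$ and
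$$
W^\top W\approx\mathcal L\Xi\mathcal L\approx\mathcal L^2,\qquad
\mathcal L_S^2\approx J\mathcal L\Xi\mathcal LJ^\top\approx WW^\top,\qquad
\mathcal L_SJZ\approx J\mathcal L\Xi Z\approx WZ .
$$
This proves (L1) and the last two claims.

Let $\widehat\Delta=T-sJ\mathcal LJ^\top=T^{1/2}\Delta'T^{1/2}$. For $x=D^{1/2}f$ and $F=Pf$,
$$
(\widehat\Delta J\mathcal Lx)_v=\sqrt{\xi_v/d_v}\,\sum_uw_{uv}\xi_u\big(F(v)-sF(u)\big).\tag{9}
$$
Replacing each $\xi_u$ inside the sum by $1$ gives $(J\mathcal L\Delta x)_v$. By (5), the difference is the $v$th coordinate of $\sum_u\eta_u\Omega_u(\xi)\Delta^{1/2}x$. Now (L2) follows from $\|\Delta x\|\le\sqrt2\|\Delta^{1/2}x\|$ and
$$
\mathcal D=T^{-1/2}\big[(\widehat\Delta J\mathcal L-J\mathcal L\Delta)+(I-T)J\mathcal L\Delta\big].
$$

By (9) and (5),
$$
x^\top W^\top\Delta'Wx=\sum_{\text{edges}}\xi_u\xi_v\langle a_{uv},\Delta^{1/2}x\rangle^2 .
$$
The same sum without the factors $\xi_u\xi_v$ is $x^\top\mathcal L\Delta\mathcal Lx$. This proves (L3). □

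### B.4 Consequences of a link

The next three lemmas are deterministic. In each, $W$ is an $\omega$-link from $M$ to $M'$, and $\omega$ is below a small absolute constant.

Let $V_0$ be the span of the eigenvectors of $M$ with eigenvalue at least $1/2$. By (L1), $\|Wx\|^2=(1\pm4\omega)\|Mx\|^2$ on $V_0$. So every vector $g$ has a unique decomposition $g=Wx+h$ with $x\in V_0$ and $h\perp WV_0$.

**Lemma B.4 (Splitting).** *In this decomposition,*
$$
\|h\|+\|\Delta^{1/2}x\|\le C\|\Delta'^{1/2}g\|,\qquad\|x\|\le C\|g\|.\tag{10}
$$
*Moreover, $\ker\Delta'=W\ker\Delta$, and $\min\{\lambda_j(\Delta'),\frac14\}=(1\pm C\omega)\min\{\lambda_j(\Delta),\frac14\}$ for all $j$.*

*Proof.* Since $W^\top h\perp V_0$, properties (L1) and (L2) give
$$
h^\top(M'-\tfrac12)M'^2h=(W^\top h)^\top(M-\tfrac12)W^\top h+O(\omega)\|h\|^2\le C\omega\|h\|^2 .
$$
On $[-1,1]$ we have $t\le\frac23+t^2(t-\frac12)$, as one checks at the endpoints and at the critical points $(1\pm\sqrt{13})/6$. Thus $h^\top\Delta'h\ge0.3\|h\|^2$.

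Because $\Delta x\in V_0$, we have $h^\top\Delta'Wx=h^\top\mathcal Dx$. Also $x^\top\Delta x\le4(Mx)^\top\Delta(Mx)$. Hence (L2) and (L3) give
$$
g^\top\Delta'g=(1\pm C\omega)\big[(Mx)^\top\Delta(Mx)+h^\top\Delta'h\big],\qquad
\|g\|^2=(1\pm4\omega)\big[\|Mx\|^2+\|h\|^2\big].
$$
These two relations imply (10) and the claim about kernels.

The map $g\mapsto(Mx,h)$ is a linear bijection onto $V_0\oplus(WV_0)^\perp$. By the Courant–Fischer theorem, the eigenvalues of $\Delta'$ are within a factor $1\pm C\omega$ of those of the direct sum of $\Delta|_{V_0}$ and a block bounded below by $0.3$. The eigenvalues of that direct sum below $1/4$ are exactly those of $\Delta$. □

**Lemma B.5 (Inverses).** *Suppose $y=W^\top\varphi$ is orthogonal to $\ker\Delta$. Put*
$$
\Phi=\varphi^\top(I+M')\varphi+y^\top\Delta^\dagger y .
$$
*Then $\Phi\ge\|\varphi\|^2/3$, $\varphi\perp\ker\Delta'$, and $\varphi^\top\Delta'^\dagger\varphi=(1\pm C\omega)\Phi$.*

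*Proof.* We have $y^\top\Delta^\dagger y\ge\|y\|^2/2$, and $1+t+t^2/2\ge1/2$ for real $t$. The lower bound on $\Phi$ follows from (L1). The orthogonality follows from Lemma B.4.

Put $x_0=\Delta^\dagger y$ and $g_0=(I+M')\varphi+Wx_0$. Then $\varphi^\top g_0=\Phi$ and $\|\Delta^{1/2}x_0\|^2\le\Phi$. The residual
$$
e=\Delta'g_0-\varphi=(WW^\top-M'^2)\varphi+\mathcal Dx_0
$$
has norm at most $C\omega\sqrt\Phi$. For any $x$,
$$
(Wx)^\top e=(\Delta'Wx)^\top(I+M')\varphi+x^\top W^\top\Delta'Wx_0-x^\top y .
$$
We evaluate the first two terms up to errors $C\omega\|\Delta^{1/2}x\|\sqrt\Phi$. By (L2), used twice, the first is $(\Delta x)^\top(I+M)y=x^\top(I-M^2)y$. By (L3), the second is $x^\top M^2y$. The three main terms cancel.

Writing $g=Wx+h$ and using (10), we conclude that $|g^\top e|\le C\omega\sqrt\Phi\,\|\Delta'^{1/2}g\|$ for every $g$. Take $g=\Delta'^\dagger\varphi$ and $\Psi=\varphi^\top\Delta'^\dagger\varphi$. Then $|\Phi-\Psi|\le C\omega\sqrt{\Phi\Psi}$, which proves the lemma. □

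**Lemma B.6 (Powers).** *If $W$ is also an $\omega$-link from $-M$ to $-M'$, then $\|M'^kW-WM^k\|\le C\omega$ for all $k\ge0$.*

*Proof.* We have
$$
W^\top\mathcal D=(W^\top\Delta'W-M\Delta M)-(W^\top W-M^2)\Delta .
$$
Writing $g=Wx+h$ and applying (L1)–(L3) and (10) gives
$$
|g^\top\mathcal Dx_1|\le C\omega\big(\|\Delta'^{1/2}g\|\,\|\Delta^{1/2}x_1\|+\|g\|\,\|\Delta x_1\|\big).\tag{11}
$$
This extends to complex vectors by taking real and imaginary parts.

Let $k\ge1$. Integrate over the rhombus with vertices $\pm(1+1/k)$ and $\pm i/2$:
$$
WM^k-M'^kW=\frac1{2\pi i}\oint z^k(z-M')^{-1}\mathcal D(z-M)^{-1}\,dz .
$$
On the right half, $z=(1-t)(1+1/k)\pm it/2$ with $t\in[0,1]$. There $|z|\le1+1/k-t/2$, so $|z|^k\le e^{1-kt/2}$. For $\lambda\in[-1,1]$,
$$
1-\lambda+1/k\le(\operatorname{Re}z-\lambda)+2t\le5|z-\lambda| .
$$
Thus $\|\Delta^a(z-M)^{-1}\|\le5k^{1-a}$ for $a\in\{0,\frac12,1\}$, and the same holds for $M'$. By (11), the integrand has norm at most $C\omega k\,e^{-kt/2}$, whose integral is at most $C\omega$. The link from $-M$ to $-M'$ gives the same bound on the left half. □

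### B.5 Proofs of Theorems 3.1–3.3

*Proof of Theorem 3.1.* Apply Proposition B.3 with $s=+1$ and $Z=0$, and put $\omega=C\gamma$. Lemma B.4 gives the eigenvalue statement. It also shows that $G$ and $G_S$ have equally many components. Since $W$ is injective on $\ker\Delta$, each component of $G$ meets $S$. Each intersection is therefore connected.

For $\theta\in[0,1]$, the matrix $\theta W$ is an $\omega$-link from $\theta M$ to $\theta M'$. Indeed, $I-\theta M=(1-\theta)I+\theta\Delta$, the matrices in (L1) and (L2) are multiplied by $\theta^2$, and the matrix in (L3) becomes
$$
\theta^2\big[(1-\theta)(W^\top W-M^2)+\theta(W^\top\Delta'W-M\Delta M)\big].
$$

Given $b$ as in Definition 2.1, put $\varphi=D_S^{-1/2}b$, $\psi=T^{1/2}\varphi$ and $\tilde b=D^{-1/2}b=J^\top\psi$. Then $y=\theta W^\top\varphi=\theta\mathcal L\tilde b$ is orthogonal to $\ker(I-\theta\mathcal L)$. Lemma B.5 gives
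$$
b^\top(D_S-\theta A_S)^\dagger b=\varphi^\top(I-\theta\mathcal L_S)^\dagger\varphi=(1\pm C\gamma)\Phi,
$$
where
$$
\Phi=\|\psi\|^2+\theta\,\tilde b^\top\mathcal L\tilde b+y^\top(I-\theta\mathcal L)^\dagger y+O(\gamma)\|\varphi\|^2 .
$$
Since $(1-t)^{-1}=1+t+t^2/(1-t)$, the two middle terms sum to $b^\top(D-\theta A)^\dagger b-\sum_ub_u^2/d_u$. Also $\|\psi\|^2=\sum_up_ub_u^2/d_u$ and $\|\varphi\|^2\le3\Phi$. This proves (2) with error $C\gamma$, which is at most $\varepsilon$ for small $c$. □

*Proof of Theorem 3.2.* Part (a) follows from Theorem 3.1, since its hypothesis implies (4).

For (b), fix $u$ and let $S'=S\setminus\{u\}$. Because $\rho\le1/2$, both $G_{S'}$ and $G_{S'\cup\{u\}}$ are faithful, except with probability at most $\varepsilon\rho^3$. Let $\mathcal E'$ be the unweighted energy of $G[S']$, and let
$$
\mathcal V(g)=\min_{a\in\mathbb R}\sum_{v\in S',\,v\sim u}(g(v)-a)^2 .
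$$
Eliminating $u$ from $G[S'\cup\{u\}]$ gives the Schur complement $\mathcal E'+\mathcal V$. When both views are faithful, the inverses of $\mathcal E'$ and $\mathcal E'+\mathcal V$ on zero-sum vectors are within $1\pm\varepsilon$ of the same form. Inversion reverses the semidefinite order, so $\mathcal V\le\frac{2\varepsilon}{1-\varepsilon}\mathcal E'\le3\varepsilon\mathcal E'$.

Consequently, if $g$ is fixed, $\mathcal V(g)\le1$ always, and $\Pi$ is a set of $j\le2$ vertices other than $u$, then
$$
\mathbb E[\mathcal V(g)\mid\Pi\subseteq S]\le3\varepsilon\,\mathbb E[\mathcal E'(g)\mid\Pi\subseteq S]+\varepsilon\rho^{3-j}.\tag{12}
$$
Write $n$ for the number of sampled neighbors of $u$.

*Degrees.* Let $v$ have degree $d$. Since $G$ is connected and $N\ge3$, some neighbor $u$ of $v$ has another neighbor $v'$. Take $g=e_v$ and $\Pi=\{v,v'\}$. Then $\mathcal V(g)=1-1/n\ge1/2$, so (12) gives $\frac12\le3\varepsilon(1+\rho d)+\varepsilon$. Hence $1/(\rho d)\le8\varepsilon\le1/4$.

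*Vertices.* Now let $u$ be arbitrary, let $\mathcal E_+(f)\le1$, and put $F=Pf$. Then $\mathcal V(F)\le\mathcal E_+(F)\le1$. Let
$$
\Sigma_u=\sum_{v\sim u}\big(F(v)-PF(u)\big)^2 .
$$
Given $n\ge1$, unbiasedness of the sample variance shows that $\mathcal V(F)$ has mean $(n-1)\Sigma_u/(d_u-1)$. So $\mathbb E\mathcal V(F)\ge\rho\Sigma_u/2$. Since $\mathbb E\mathcal E'(F)\le\rho^2$, inequality (12) with $\Pi=\emptyset$ gives $\Sigma_u\le8\varepsilon\rho$. With $x=D^{1/2}f$,
$$
d_u\big(F(u)-PF(u)\big)^2=(\mathcal L\Delta x)_u^2\le\sigma_u\|\Delta x\|^2\le2/d.\tag{13}
$$
The sum $\sum_{v\sim u}(F(v)-F(u))^2$ equals $\Sigma_u$ plus the left side of (13). Therefore $\tau\le24\varepsilon\rho\le\rho$.

*Edges.* Take $\Pi=\{v\}$ with $v\sim u$. The conditional mean of $\mathcal E'(F)$ is at most $\rho^2+\rho\tau\le2\rho^2$. By (12), that of $\mathcal V(F)$ is at most $7\varepsilon\rho^2$. On the other hand,
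$$
\mathcal V(F)\ge\frac1n\sum_{v'\in S',\,v'\sim u}\big(F(v)-F(v')\big)^2 .
$$
Given $n$, Jensen's inequality bounds the mean of the right side below by $\frac{n-1}n(F(v)-PF(u))^2$. Since $\rho d\ge4$, we have $n\ge2$ with conditional probability at least $1/2$. So $(F(v)-PF(u))^2\le28\varepsilon\rho^2$. By (13), $(F(u)-PF(u))^2\le2/d^2\le4\varepsilon\rho^2$. Hence $r\le64\varepsilon\rho^2$.

Adding the three bounds gives $\chi\le96\varepsilon$. □

*Proof of Theorem 3.3.* Apply Proposition B.3 for both signs with $Z=X/\sqrt N$. The matrix $W$ is the same for both. By Lemma B.6, for all $k\ge1$,
$$
\mathcal L_S^kJZ=\mathcal L_S^{k-1}WZ+O(\gamma)=W\mathcal L^{k-1}Z+O(\gamma).
$$
The first claim follows from $W=J\mathcal L+O(\gamma)$, and the second from $W^\top W=\mathcal L^2+O(\gamma)$. □

### B.6 Proofs of the threshold theorems

*Proof of Theorem 3.4.* Automorphisms preserve the scores. So (3) gives $\tau_u^s\le t_u^s\le2/d$, and (4) holds when $2/d\le\alpha\rho^2$. Under edge-transitivity, $r^s_{uv}=t_u^s/d\le2/d^2$. Then $2/d\le\alpha\rho$ implies $\ell r^s_{uv}\le\ell\alpha^2\rho^2\le\alpha\rho^2$, so (4) holds again.

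For the converse, take the Cartesian product $K_n\,\square\,C_n$. It consists of $n$ cliques of size $n$ in a cycle, with perfect matchings between consecutive cliques. Let $\rho^2=\log n/(4n)$. Then $d=n+1$ and $\log m\sim\frac32\log n$, which give the stated asymptotics.

A given matching loses all its edges with probability $(1-\rho^2)^n\ge n^{-1/2}$. These events are independent for disjoint pairs of cliques. By a union bound, with probability tending to one every run of $\lceil n^{3/4}\rceil$ consecutive cliques contains such a break. By Chernoff's bound, every clique also retains $(1+o(1))\rho n$ vertices. The view is then disconnected, and its degrees agree up to a factor $1+o(1)$.

Give the $i$th clique the feature $\cos(2\pi i/n)$. This is an eigenvector of $\mathcal L$ with eigenvalue in $(0,1)$, so $Q_k\to0$ as $k\to\infty$. The feature varies by $o(1)$ on each component of the view. Hence $JX$ is within $o(\sqrt N)$ of a vector fixed by $\mathcal L_S$. Since $\|JX\|^2/N\to1/2$, we get $Q_{k,S}\ge1/2-o(1)$ uniformly in $k$. □

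*Proof of Theorem 3.5.* Put $\rho=(\alpha d)^{-1/2}$. By (3), $m\le5\rho N$. For $u,v\in U$ we have $\rho\le p_v<1$, and therefore
$$
\max\{1/N,\ \sigma_u,\ \tau_u^s\}\le\frac{1+d\,t_u^s}d\le\frac{p_u}{\rho d}=\alpha\rho p_u\le\alpha p_up_v .
$$
This verifies the hypotheses of both theorems.

For the converse, take $K_d\,\square\,K_2$, so that $N=2d$ and $m\le\kappa\sqrt d$ with $\kappa=10^{-3}$. The combinatorial Laplacian has eigenvalues $0,2,d,d+2$. The eigenvalue $2$ is simple, with eigenvector equal to $\pm(2d)^{-1/2}$ on the two cliques. Every effective resistance is therefore at most $3/d$.

At most $\sqrt\kappa\,d$ matching edges $uv$ have $p_u+p_v>\sqrt{\kappa/d}$. Each has expected weight one in the view, so their total weight is at most $d/5$, except with probability $5\sqrt\kappa$. Every other matching edge survives with probability at most $\kappa/(4d)$. Thus, with probability at least $1-5\sqrt\kappa-\kappa/4>4/5$, the weight between the two cliques is at most $d/5$. We work on this event.

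If $S$ meets both cliques, some resistance in the view is at least $5/d$. This contradicts (2) with $\varepsilon=1/2$.

If $|S|\le1$, the view is not faithful. In the remaining case, $S$ lies in one clique, and $A_S=\xi\xi^\top-\operatorname{diag}(\xi_u^2)$ has only one positive eigenvalue. Then $\lambda_2(I-\mathcal L_S)\ge1$, whereas $\lambda_2(I-\mathcal L)=2/d<1/6$. This contradicts the eigenvalue conclusion. □
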